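\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\FH}{\widehat F_H}
\newcommand{\FT}{\widehat F_{HT}}
\newcommand{\wto}{\stackrel{w}{\to}}
\newcommand{\pto}{\stackrel{p}{\to}}

\title{\bf On the Lorenz curve under complex sampling designs:\\
exact conditions for limit laws and confidence bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the H\'ajek estimator of the Lorenz curve when the income
distribution may have atoms and gaps. A functional limit law, in the Skorokhod
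$M_1$ topology, is derived from finite-dimensional normality, a variance bound
involving only first and second order inclusion probabilities, and a tail
condition of Rademacher--Menshov type. For equal probability designs the tail
condition holds if $\E[Y^2(\log\log (3+Y))^2]<\infty$, and it is exact: whenever
it fails, the Lorenz process diverges under a design having the same first and
second order inclusion probabilities, and the same finite-dimensional limits, as
simple random sampling. For high entropy $\pi$ps designs, a necessary and
sufficient moment condition is found. Resampling is shown to recover the limit.
In particular, it gives asymptotically exact confidence bands even when the
Lorenz process has no limit in the uniform norm.
\end{abstract}

\section{Introduction}

Comparisons of income and wealth distributions are commonly made through the
Lorenz curve, and through indices derived from it such as Gini's. For
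\emph{i.i.d.} data, the large sample theory of the whole curve goes back to
\citet{goldie} and \citet{cch}. \citet{bk} have recently found its exact range:
the Lorenz process converges in $C[0,1]$ if and only if the variance is finite
and the quantile function is continuous, and then the bootstrap is consistent.
For discontinuous quantile functions they obtain convergence in integral norms,
which does not yield confidence bands.

Income data, however, mostly come from surveys with unequal inclusion
probabilities and several stages of selection. Stratified and clustered samples
are treated by \citet{zheng} and \citet{bhatt}, essentially under selection with
replacement. The starting point of the present work is \citet{source}. They prove
a functional central limit theorem for the H\'ajek estimator of the Lorenz curve,
and the validity of a resampling scheme, for $\pi$ps designs close to rejective
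sampling. They assume a positive limiting sampling fraction, a positive density
with regular tails, a moment of order larger than two, and bounded conditional
moments of the size measure.

Part of these assumptions can be removed by combining the differentiability
result of \citet{bk} with a Donsker theorem for survey data. Such theorems are
available for Poisson and high entropy designs \citep{bcc,pasq}, under bounds on
correlations up to order four \citep{blr}, and under a bound on a coefficient of
conditional dependence, with inclusion probabilities bounded away from zero
\citep{hw,han}. This route has two limits. It needs information on the design
beyond second order inclusion probabilities, which are usually all that a survey
statistician controls. It also needs a continuous quantile function, and so
excludes rounded incomes, as well as a mass of zero earners separated from a
minimum wage.

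Here both limits are removed, and the price for doing so is determined. The main
result (Proposition~\ref{p:main}) gives the limit law of the Lorenz process with
no smoothness assumption on the distribution, tightness being obtained from a
variance bound and a tail condition. It applies to designs for which the
Donsker theorem for the distribution function is false. For equal probability
designs the tail condition is necessary and sufficient, and it is strictly
stronger than finite variance (Proposition~\ref{p:sharp}). For the designs of
\citet{source} we find the exact moment condition, and we allow vanishing
sampling fractions, where the variance of income may be infinite
(Proposition~\ref{p:pps}). Finally, their confidence band is shown to be
asymptotically exact whatever the atoms and gaps of the distribution
(Proposition~\ref{p:band}). To our knowledge this is new even for \emph{i.i.d.}
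data.

Some of the tools are borrowed. The convex duality between integrated quantile
and distribution functions is described in \citet{or} and \citet{gb}, and is used
for the Lorenz process by \citet{bk}. The tail condition comes from the theory of
orthogonal series \citep{tan57,tan63}. Two counterexamples are related to ours.
\citet{chen} shows that the first and second order inclusion probabilities of
simple random sampling do not imply asymptotic normality of a total; in our
designs normality holds, and tightness fails. \citet[Proposition~1.4]{han} has a
non-tight process with Gaussian finite-dimensional limits, under a design that
violates our variance bound.

Section~\ref{s:problem} contains notation and assumptions, and
Section~\ref{s:basic} the limit theorems. Resampling is studied in
Section~\ref{s:res}, and is applied to confidence bands in Section~\ref{s:band}
and to the Gini index and Lorenz dominance in Section~\ref{s:gini}. Proofs are
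gathered in the Appendix.

\section{The problem}\label{s:problem}

\subsection{Superpopulation model}

Unit $i$ of a population of size $N$ carries an income $Y_i\ge0$ and design
variables $T_i$. Let $F$ be the distribution function (d.f.) of $Y_i$, $\mu$ its
mean, and $Q(p)=\inf\{y:F(y)\ge p\}$, $0<p<1$. We set $Q(0)=0$ and
$Q(1)=Q(1+)=\infty$. A d.f.\ is identified with its measure, and for a signed
measure $S$ we write $S(g)=\int g(y)\,dS(y)$. Define
\[
G(p)=\int_0^pQ(u)\,du,\qquad L(p)=\frac{G(p)}{\mu},\qquad
H(t)=\E[Y\wedge t]=\int_0^t(1-F(u))\,du ,
\]
for $p\in[0,1]$ and $t\in[0,\infty]$. The first two functions are the generalized
Lorenz curve and the Lorenz curve. The symbol $\|\cdot\|$ denotes the supremum
norm, and $\|\cdot\|_2$ the $L^2$ norm of a random variable.

We use the $M_1$ topology on $D[0,1]$ \citep[Chapter~12]{whitt}. It is separable
and metrizable, it induces the uniform topology on $C[0,1]$, and it makes
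$x\mapsto\|x\|$ and $x\mapsto\int_0^1x$ continuous. It allows continuous
functions to converge to a function with jumps.

\subsection{Sampling design and estimators}

Let $D_i$ be the sample membership indicator of unit $i$. The design $P$ is the
law of $(D_1,\dots,D_N)$ given the population, and depends on $T_1,\dots,T_N$
only. The inclusion probabilities $\pi_i=E_P[D_i]$ are positive, and
$n=\sum_i\pi_i$ is non-random. The symbols $\Pr$ and $\E$ refer to all sources of
randomness together. With $\delta_y$ the unit mass at $y$, put
\[
F_N=\frac1N\sum_{i=1}^N\delta_{Y_i},\qquad
\FT=\frac1N\sum_{i=1}^N\frac{D_i}{\pi_i}\delta_{Y_i},\qquad
\FH=\frac{\FT}{\FT(\mathbf 1)},
\]
where $\mathbf 1$ is the constant function. Replacing $F$ by the H\'ajek
estimator $\FH$ gives $\widehat H_H$, $\widehat G_H$, $\widehat L_H$. Estimators
are defined arbitrarily when a denominator vanishes; the probability of this will
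always tend to zero. The processes of interest are
\[
\cW_N=\sqrt n(\FH-F),\quad \cH_N=\sqrt n(\widehat H_H-H),\quad
\cG_N=\sqrt n(\widehat G_H-G),\quad \cL_N=\sqrt n(\widehat L_H-L).
\]

\subsection{Assumptions}

\begin{itemize}
\item[A1.] The pairs $(Y_i,T_i)$ are \emph{i.i.d.}, $0<\mu<\infty$, and
$n\to\infty$ as $N\to\infty$.
\item[A2.] For some $\gamma\in(1,2]$, $\E[Y^\gamma]<\infty$ and
$n=O(N^{2-2/\gamma})$.
\item[A3.] There are $V_i=v(Y_i,T_i)\ge0$ with $\E[V(1+Y^2)]<\infty$, and
functions $K_N=O_p(1)$ of the population, such that for all real $c_1,\dots,c_N$
\begin{equation}\label{e:var}
E_P\Big[\Big(\sum_{i=1}^N\Big(\frac{D_i}{\pi_i}-1\Big)c_i\Big)^2\Big]
\le K_N\,\frac Nn\sum_{i=1}^NV_ic_i^2 .
\end{equation}
\item[A4.] The finite-dimensional distributions of $(\cW_N(y);\,y\ge0)$ converge
to those of a centred Gaussian process $\cW$, with covariance kernel $C(y,t)$.
\end{itemize}

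If the variance is finite, A2 holds with $\gamma=2$ whatever $n$ is. Assumption
A3 depends on the design only through its first and second order inclusion
probabilities. Assumption A4 has to be checked separately; for high entropy
designs this is done in Proposition~\ref{p:pps}.

\begin{example}
If the $D_i$ have non-positive covariances, splitting $c_i$ into positive and
negative parts bounds the left side of \eqref{e:var} by
$2\sum_i(1-\pi_i)c_i^2/\pi_i$. Consider next a two-stage design with non-positive
covariances at each stage, where subsampling is independent across primary units
and of the first stage. Suppose that the expected number of units drawn in a
selected primary unit is at most $m$, unless that unit is self-representing. The
variance decomposition and the Cauchy--Schwarz inequality give the bound
$2(m+1)\sum_ic_i^2/\pi_i$. In both cases \eqref{e:var} holds as soon as
$\max_i n/(N\pi_iV_i)=O_p(1)$.
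\end{example}

The upper tail is controlled by either of two further conditions, one on the
distribution and one on the design. Define the income brackets
$J_k=(2^{k-1},2^k]$ and
\[
a_k=\E[VY^2I_{(Y\in J_k)}]^{1/2},\qquad k\ge1 .
\]
\begin{itemize}
\item[B1.] The series $\sum_ka_k\varphi_k$ converges almost surely for every
orthonormal sequence of random variables $(\varphi_k)$.
\item[B2.] For every ordering of the units, \eqref{e:var} still holds when the
square on its left is replaced by
$\max_{l\le N}\big(\sum_{i\le l}(D_i/\pi_i-1)c_i\big)^2$.
\end{itemize}

By the Rademacher--Menshov theorem, B1 holds if $\sum_ka_k^2\log^2k<\infty$, that
is, if
\begin{equation}\label{e:loglog}
\E\big[VY^2(\log\log(3+Y))^2\big]<\infty .
\end{equation}
For non-increasing $(a_k)$ this is also necessary \citep{tan57}. In general
\citep{pasz,bed}, B1 holds if and only if the set
$A=\{\sum_{k\le l}a_k^2:l\ge0\}$ is bounded and carries a probability measure
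$\rho$ with $\sup_{t\in A}\int_0^1\rho([t-u^2,t+u^2])^{-1/2}du<\infty$.

\section{Basic asymptotic results}\label{s:basic}

The first result is deterministic, and takes the place of Hadamard
differentiability. The equality of norms in it is the classical isometry property
of convex conjugation. Subscripts on $Q,G,L,H$ refer to the corresponding d.f.

\begin{proposition}\label{p:det}
\textup{(i)} Let $F_0,F_1$ be d.f.s on $[0,\infty)$ with finite means, and let
$F_s=(1-s)F_0+sF_1$. Then $\|G_1-G_0\|=\|H_1-H_0\|$, and
\begin{equation}\label{e:repr}
G_1(p)-G_0(p)=\int_0^1(H_1-H_0)(Q_s(p))\,ds,\qquad0\le p\le1 .
\end{equation}
\textup{(ii)} Let $0<\mu<\infty$ and $n\to\infty$, and let $F_{0,N},F_{1,N}$ be
concentrated on the support of $F$. Suppose that $H_{0,N}\to H$ and
$\sqrt n(H_{1,N}-H_{0,N})\to h$ in $C[0,\infty]$. Then, in the $M_1$ topology,
\[
\sqrt n(G_{1,N}-G_{0,N})\to h(Q(\cdot+)),\qquad
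\sqrt n(L_{1,N}-L_{0,N})\to\mu^{-1}\{h(Q(\cdot+))-L(\cdot)h(\infty)\}.
\]
\end{proposition}

We can now state the main result.

\begin{proposition}\label{p:main}
Assume \textup{A1--A4}, and either \textup{B1} or \textup{B2}.
\begin{itemize}
\item[\textup{(i)}] $\cH_N\wto\cH$ in $C[0,\infty]$, where $\cH$ is centred
Gaussian and $\cH(t)=-\int_0^t\cW(u)\,du$, as a mean square integral, for
$t<\infty$.
\item[\textup{(ii)}] $\cG_N\wto\cG$ and $\cL_N\wto\cL$ in $(D[0,1],M_1)$, where
\begin{equation}\label{e:limit}
\cG(p)=\cH(Q(p+)),\qquad\cL(p)=\mu^{-1}\{\cG(p)-L(p)\cG(1)\}.
\end{equation}
In particular $\|\cL_N\|\wto\|\cL\|$.
\item[\textup{(iii)}] $\cL_N$ converges weakly in $C[0,1]$ if and only if
$C(Q(p),Q(p))=0$ at every jump point $p\in(0,1)$ of $Q$.
\end{itemize}
\end{proposition}

Condition B1 cannot be weakened. Call a sequence of fixed size designs
\emph{srs-like} if
\[
\pi_i=\frac nN,\qquad E_P[D_iD_j]=\frac{n(n-1)}{N(N-1)}\quad(i\ne j),
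\]
and A4 holds with $C(y,t)=F(y\wedge t)-F(y)F(t)$. These are the values under
simple random sampling without replacement (srs). Such designs satisfy
\eqref{e:var} with $V\equiv1$ and $K_N=1$. In the designs constructed below, the
only design variable is the income class of the unit.

\begin{proposition}\label{p:sharp}
Let $0<\mu<\infty$, $n\to\infty$, $n/N\to f\in[0,1)$, and take $V\equiv1$.
\begin{itemize}
\item[\textup{(i)}] If \textup{B1} holds, the conclusions of
Proposition~\ref{p:main} hold for every srs-like sequence. If \textup{B1} fails,
there is an srs-like sequence for which $\|\cL_N\|\pto\infty$.
\item[\textup{(ii)}] For every continuous $F$, there is an srs-like sequence for
which $\|\cW_N\|\pto\infty$.
\end{itemize}
\end{proposition}

When $\|\cL_N\|\pto\infty$, every band of width $O_p(n^{-1/2})$ around
$\widehat L_H$ has coverage tending to zero. Taking $F$ uniform in (ii) gives
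designs under which $\cL_N$ converges in $C[0,1]$ while $\cW_N$ is not even
bounded in probability. Hence Proposition~\ref{p:main} cannot be obtained by
applying the delta method to a Donsker theorem for $\cW_N$.

\begin{example}
Let $1-F(y)=y^{-2}(\log y)^{-1}(\log\log y)^{-\beta}$ for large $y$, so that
$a_k^2$ is of exact order $k^{-1}(\log k)^{-\beta}$. Under srs the Lorenz process
converges if and only if $\beta>1$. It converges under every srs-like sequence if
and only if $\beta>3$. In particular, the power $2$ of the iterated logarithm in
\eqref{e:loglog} cannot be lowered.
\end{example}

We turn to high entropy $\pi$ps designs. Let $P_R$ be the rejective design with
inclusion probabilities $\pi_i$, that is, the Poisson design conditioned on
sample size $n$ that has these inclusion probabilities. Let
$d_H(P,P_R)=\sum_s(\sqrt{P(s)}-\sqrt{P_R(s)})^2$, the sum being over samples.
\begin{itemize}
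\item[C1.] $\pi_i=\min(1,c_NX_i)$, where $X_i>0$ is a function of $T_i$ with
$\E[X+X^{-1}]<\infty$, and $c_N$ is determined by $\sum_i\pi_i=n$. Moreover
$n/N\to f\in[0,1)$.
\item[C2.] $d_H(P,P_R)\pto0$.
\end{itemize}
Let $r(x)=\min(1/f,\lambda x)$, with $1/0=\infty$, where $\lambda$ solves
$\E[r(X)]=1$. Write $r=r(X)$ and $\kappa=\E[r(1-fr)]>0$. For bounded $g$, put
$\tilde g=g(Y)-\E[g(Y)]$ and
\begin{equation}\label{e:sigma}
\sigma^2(g)=\E[\tilde g^2/r]-f^2\kappa^{-1}\big(\E[r\tilde g]\big)^2 .
\end{equation}

\begin{proposition}\label{p:pps}
Assume \textup{A1, C1, C2}. Then \textup{A4} holds, and $C(y,t)$ is the bilinear
form of \eqref{e:sigma} evaluated at $I_{[0,y]}$, $I_{[0,t]}$.
\begin{itemize}
\item[\textup{(i)}] If \textup{A2} holds and $\E[Y^2/X]<\infty$, the conclusions
of Proposition~\ref{p:main} hold. Convergence takes place in $C[0,1]$ if and only
if $Q$ is continuous on $(0,1)$.
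\item[\textup{(ii)}] If $\E[Y^2/X]=\infty$, or if $f>0$ and $\E[Y^2]=\infty$, then
$\|\cL_N\|\pto\infty$.
\end{itemize}
Thus, for $f>0$, $\cL_N$ converges in $M_1$ if and only if
$\E[Y^2(1+X^{-1})]<\infty$.
\end{proposition}

The hypotheses of Proposition~3 in \citet{source} imply those of (i), with
$\gamma=2$, $r=X/\E[X]$ and $Q$ continuous, so that their theorem is a special
case.\footnote{The change of variable $y=Q(u)$ turns $\cG$ into their expression,
up to a sign that does not affect its law. Two misprints should be allowed for.
The term $L(p)\cG(1)$ must be subtracted, since $\cL(1)=0$, and the final $-1$ in
their kernel $C_1$ belongs outside the inner parentheses.}

\begin{example}
Let $Y$ be Pareto with index $3/2$, let $X/Y$ be bounded away from $0$ and
$\infty$, and let $n=O(N^b)$ with $b<2/3$. Then (i) applies although the variance
is infinite. Oversampling high incomes restores the root-$n$ Gaussian limit,
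which does not exist for an \emph{i.i.d.} sample from $F$.
\end{example}

\section{The resampling procedure}\label{s:res}

Two schemes are considered. Each produces a measure $\FT^*$, its normalization
$\FH^*$, the Lorenz curve $\widehat L_H^*$, and the process
$\cL_N^*=\sqrt n(\widehat L_H^*-\widehat L_H)$. Expectation given the population
and the sample is denoted by $E^*$. We say that $\xi_N^*$ converges
\emph{conditionally} to $\xi$ if $E^*[\Psi(\xi_N^*)]\pto\E[\Psi(\xi)]$ for every
bounded continuous $\Psi$.

\subsection{Multinomial pseudo-population}\label{s:mult}

This is the scheme used by \citet{source}; see also \citet{sp} and \citet{cd}.
\begin{itemize}
\item[1.] Draw $N$ independent pairs $(y_k^*,x_k^*)$ from the sampled pairs
$(Y_i,X_i)$, with probabilities proportional to $1/\pi_i$.
\item[2.] Compute $\pi_k^*$ from the $x_k^*$ as in C1. Select $n$ of the $N$ pairs
by a design $P^*$ with these inclusion probabilities that satisfies C2, and form
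$\FT^*$ with weights $1/\pi_k^*$.
\end{itemize}

\subsection{Replicate weights}\label{s:rep}

For a general design, let $\FT^*=N^{-1}\sum_iD_i\omega_i^*\delta_{Y_i}$, with
random weights $\omega_i^*\ge0$. We require only the analogues of A3 and A4.
\begin{itemize}
\item[P1.] For some functions $K_N^*=O_p(1)$ of population and sample, and all
real $c_i$,
\[
E^*\Big[\Big(\sum_iD_i(\omega_i^*-\pi_i^{-1})c_i\Big)^2\Big]
\le K_N^*\,\frac Nn\sum_i\frac{D_i}{\pi_i}V_ic_i^2 .
\]
\item[P2.] The finite-dimensional distributions of $\sqrt n(\FH^*-\FH)$ converge
conditionally to those of $\cW$.
\end{itemize}

\begin{proposition}\label{p:boot}
The process $\cL_N^*$ converges conditionally to $\cL$ in $(D[0,1],M_1)$ in each
of the following cases:
\begin{itemize}
\item[\textup{(a)}] the scheme of Section~\ref{s:mult}, under the assumptions of
Proposition~\ref{p:pps}\textup{(i)};
\item[\textup{(b)}] the scheme of Section~\ref{s:rep}, under \textup{A1--A4, B1,
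P1, P2}.
\end{itemize}
\end{proposition}

\section{Construction of fixed-size confidence bands}\label{s:band}

Let $d^*_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\|\cL_N^*\|$,
or the empirical quantile of $M=M_N\to\infty$ independent replicates of it.

\begin{proposition}\label{p:band}
In either case of Proposition~\ref{p:boot}, suppose that $\cL$ is not almost
surely zero. Then, for $0<\alpha<1$,
\[
\Pr\Big(|\widehat L_H(p)-L(p)|\le n^{-1/2}d^*_{1-\alpha}
\ \text{ for all }p\in[0,1]\Big)\to1-\alpha .
\]
In case \textup{(a)}, the condition on $\cL$ holds whenever $Y$ is not constant.
\end{proposition}

For a non-constant integer-valued income, for instance,
Proposition~\ref{p:pps}(i) shows that $\cL_N$ has no limit in $C[0,1]$, and yet
the band is asymptotically exact. When $X$ is constant and both designs are srs,
the data are \emph{i.i.d.} and the multinomial scheme is Efron's bootstrap. The
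ordinary bootstrap band for the Lorenz curve is therefore asymptotically exact
for every non-degenerate law on $[0,\infty)$ with finite variance.

\section{Gini concentration index and Lorenz dominance}\label{s:gini}

Let $R=1-2\int_0^1L$, and define $\widehat R_H$, $\widehat R_H^*$ similarly.
Integration is $M_1$-continuous. Under the assumptions of
Proposition~\ref{p:boot}, therefore, $\sqrt n(\widehat R_H-R)$ and,
conditionally, $\sqrt n(\widehat R_H^*-\widehat R_H)$ converge to the centred
normal variable $-2\int_0^1\cL$. If its variance is positive, intervals based on
resampling quantiles have the nominal asymptotic level.

Consider next two independent surveys satisfying the assumptions of
Proposition~\ref{p:band}, with $n_1/(n_1+n_2)\to\tau\in(0,1)$, whose quantile
functions have no common jump point. Addition is $M_1$-continuous at pairs
without common jumps \citep[Corollary~12.7.1]{whitt}. Hence the estimation error
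for $L_1-L_2$, multiplied by $\sqrt{n_1n_2/(n_1+n_2)}$, converges to
$\sqrt{1-\tau}\,\cL_1-\sqrt\tau\,\cL_2$, and its resampled version does so
conditionally. As in Proposition~\ref{p:band}, the resulting band for $L_1-L_2$
has asymptotic level $1-\alpha$. The test that rejects $L_1\ge L_2$ when the
upper edge of this band is somewhere negative has asymptotic rejection
probability at most $\alpha$ under the null hypothesis.

\section*{Appendix}

\begin{proof}[\bf Proof of Proposition~\ref{p:det}]
(i) For any d.f.\ on $[0,\infty)$ with finite mean, $p\in[0,1]$ and $t<\infty$,
\[
G(p)+(1-p)t-H(t)=\int_0^p(Q(u)-t)_+\,du+\int_p^1(t-Q(u))_+\,du\ge0,
\]
with equality if $t=Q(p)$ or $p=F(t)$. Also $G(1)=H(\infty)$. Write
$\Gamma=G_1-G_0$ and $\eta=H_1-H_0$. Using the inequality for one d.f.\ and the
equality for the other gives
\begin{equation}\label{e:sand}
\eta(Q_0(p))\le\Gamma(p)\le\eta(Q_1(p)),\qquad
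\Gamma(F_1(t))\le\eta(t)\le\Gamma(F_0(t)).
\end{equation}
Hence $\|\Gamma\|=\|\eta\|$. Applied to $F_s$ and $F_{s'}$, $s<s'$, the first
pair of inequalities reads
\[
(s'-s)\,\eta(Q_s(p))\le G_{s'}(p)-G_s(p)\le(s'-s)\,\eta(Q_{s'}(p)).
\]
So $s\mapsto\eta(Q_s(p))$ is non-decreasing, and $\Gamma(p)$ lies between its
lower and upper Riemann sums. This proves \eqref{e:repr}.

(ii) The concave functions $H_{0,N}$ and $H_{1,N}$ converge to $H$. Therefore
$F_{0,N}$ and $F_{1,N}$ converge to $F$ at its continuity points, and so do their
mixtures $F_{s,N}$, uniformly in $s$. The difference $F_{1,N}-F_{0,N}$ is
constant on each open interval not meeting the support of $F$, and is zero below
and above the support. So $h$ is affine on each such interval, and constant below
and above the support.

Fix $p_0\in[0,1]$, and let $a=Q(p_0-)$ and $b=Q(p_0+)$, with $a=0$ if $p_0=0$.
Then $h$ is monotone on $[a,b]$. It is constant there if $p_0\in\{0,1\}$ or if
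$Q$ is continuous at $p_0$. We have $F<p_0$ on $[0,a)$ and $F>p_0$ on
$(b,\infty)$. Consequently, given a neighbourhood of $[a,b]$ in $[0,\infty]$, the
point $Q_{s,N}(p)$ belongs to it for all $s$, all $p$ near $p_0$ and all large
$N$. Let $\Gamma_N=\sqrt n(G_{1,N}-G_{0,N})$. By \eqref{e:repr}, for each
$\varepsilon>0$ there is a neighbourhood of $p_0$ on which, for large $N$,
\[
\Big|\Gamma_N(p)-\int_0^1h\big((Q_{s,N}(p)\vee a)\wedge b\big)\,ds\Big|
\le\varepsilon .
\]
The integral is a monotone function of $p$.

Two facts follow. First, $\Gamma_N(p)\to h(Q(p+))$ at $0$, at $1$ and at all
continuity points of $Q$. Second, by compactness of $[0,1]$,
\[
\lim_{\delta\downarrow0}\limsup_N\sup_{p_1<p_2<p_3\le p_1+\delta}
\operatorname{dist}\big(\Gamma_N(p_2),[\Gamma_N(p_1),\Gamma_N(p_3)]\big)=0,
\]
where $[u,v]$ is the segment joining $u$ and $v$. These two facts are Skorokhod's
criterion for $M_1$ convergence \citep[Theorem~12.5.1]{whitt}. Finally,
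\[
\sqrt n(L_{1,N}-L_{0,N})=\{\Gamma_N-L_{0,N}\Gamma_N(1)\}/G_{1,N}(1).
\]
Here $G_{1,N}(1)\to\mu$, and by (i) $L_{0,N}\Gamma_N(1)$ converges uniformly to
the continuous function $Lh(\infty)$. So the same criterion applies.
\end{proof}

Three lemmas precede the proof of Proposition~\ref{p:main}. Call $(\varphi_k)$ a
\emph{Bessel system} if $\E(\sum c_k\varphi_k)^2\le\sum c_k^2$ for all finite
linear combinations. For any sequence $a_k\ge0$ let
\[
M(m,m')=\sup\Big\|\max_{m\le l\le m'}\Big|\sum_{k=m}^la_k\varphi_k\Big|\Big\|_2,
\qquad M_m=\sup_{m'}M(m,m'),
\]
the first supremum being over Bessel systems. The next lemma is essentially due
to \citet{tan63}; we prove the form that is needed.

\begin{lemma}\label{l:tan}
If \textup{B1} holds, then $M_m\to0$. If \textup{B1} fails, then for all $m$ and
$A$ there is a finite Bessel system $(\varphi_k)_{m\le k\le m'}$ with
$\max_l|\sum_{k=m}^la_k\varphi_k|\ge A$ almost surely. In that case \textup{B1}
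also fails for every sequence $b_k\ge ca_k$, $c>0$.
\end{lemma}

\begin{proof}
Take Bessel systems on two adjacent blocks of indices. According to an
independent fair coin, multiply one by $\sqrt2$ and the other by $0$. The result
is a Bessel system, so $M_m^2\ge M(m,m')^2+M_{m'+1}^2$. If some $M_m$ is finite,
it follows that $M_{m'}\to0$. Every orthonormal series with coefficients $a_k$ is
then almost surely Cauchy, and B1 holds.

Suppose instead that all $M_m$ are infinite. Choose a finite Bessel system
starting at $m$ whose maximal absolute partial sum $S$ has $s=\|S\|_2\ge A$.
Under the probability with density $S^2/s^2$, the variables $s\varphi_k/S$ form a
Bessel system whose maximal absolute partial sum equals $s$.

To see that B1 fails in this case, take such systems, with $A=1$, independently
on consecutive blocks. Multiply each by an independent random sign, and add an
independent centred Gaussian vector that makes its covariance matrix the
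identity. The resulting sequence is orthonormal. By the symmetry of the Gaussian
vector and the triangle inequality, each block has a partial sum of modulus at
least $1$ with probability at least $1/2$. The series diverges by the
Borel--Cantelli lemma.

The last assertion holds because multiplying the $\varphi_k$ by constants in
$[0,1]$ preserves the Bessel property.
\end{proof}

Put $\nu(g)=\E[Vg(Y)]$ and $\Delta_u(S)=\sup_{t\ge u}|S((y-t)_+)|$.

\begin{lemma}\label{l:tail}
\textup{(i)} Let $S$ be a random finitely supported signed measure with
$\E[S(g)^2]\le\nu(g^2)$ for all bounded $g$, and let
$\Lambda_m(S)=\sup_{l\ge m}|S(yI_{(y>2^l)})|$. Then
\[
\|\Delta_{2^m}(S)\|_2\le\|\Lambda_m(S)\|_2+3\,\nu(y^2I_{(y>2^m)})^{1/2},
\qquad\|\Lambda_m(S)\|_2\le2M_{m+1}.
\]
\textup{(ii)} Let $B_N$ be the empirical measure of $N$ independent draws from a
law $B$ on $[0,\infty)$ with a finite moment of order $\gamma\in(1,2]$. Then
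\[
\E\big[\Delta_u(\sqrt n(B_N-B))\big]\le
4\sqrt n\,N^{1/\gamma-1}B(y^\gamma I_{(y>u)})^{1/\gamma}.
\]
\end{lemma}

\begin{proof}
(i) For $2^l\le t\le2^{l+1}$,
\[
(y-t)_+=yI_{(y>2^l)}-2^lI_{(y>2^l)}-\int_{2^l}^tI_{(y>u)}\,du .
\]
Hence $\Delta_{2^m}(S)\le\Lambda_m(S)+\sup_{l\ge m}\zeta_l$, where
$\zeta_l=2^l|S(I_{(y>2^l)})|+\int_{2^l}^{2^{l+1}}|S(I_{(y>u)})|\,du$. Minkowski's
inequality gives $\E\zeta_l^2\le4^{l+1}\nu(I_{(y>2^l)})$. Since
$\sum_{l:2^l<y}4^l\le\frac43y^2$, we get
$\sum_{l\ge m}\E\zeta_l^2\le\frac{16}3\nu(y^2I_{(y>2^m)})$, which proves the
first bound. Next, the variables $\varphi_k=S(yI_{J_k})/a_k$ (zero if $a_k=0$)
form a Bessel system, because the brackets are disjoint. The second bound follows
from $S(yI_{(y>2^l)})=\sum_{k>l}a_k\varphi_k$.

(ii) By symmetrization, the left side is at most
$2\sqrt nN^{-1}\E\sup_{t\ge u}|\sum_i\epsilon_i(y_i-t)_+|$, where the
$\epsilon_i$ are independent random signs. Condition on the $y_i$, arranged in
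decreasing order, and put $z_i=y_iI_{(y_i>u)}$. Then $(y_i-t)_+$ equals $z_i$
times a factor in $[0,1]$ that is non-increasing in $i$. By summation by parts
the supremum is at most $\max_l|\sum_{i\le l}\epsilon_iz_i|$. By Doob's
inequality its conditional mean is at most
$2(\sum z_i^2)^{1/2}\le2(\sum z_i^\gamma)^{1/\gamma}$. Jensen's inequality
completes the proof.
\end{proof}

Let $\|g\|_V^2=\E[(1+V)g(Y)^2]$. A sequence of random signed measures $S_N$ is
called \emph{controlled} if, for every $\varepsilon>0$,
\begin{itemize}
\item[(c1)] there are a constant $K$ and events $\Omega_N$, with
$\liminf\Pr(\Omega_N)\ge1-\varepsilon$, such that
$\E[S_N(g)^2I_{\Omega_N}]\le K\|g\|_V^2$ for all bounded $g$ and all $N$;
\item[(c2)] $\lim_{u\to\infty}\limsup_N\Pr(\Delta_u(S_N)>\varepsilon)=0$.
\end{itemize}
Each property is preserved by sums and by multiplication by $O_p(1)$ scalars. The
constant sequence $F$ has both. A \emph{step function} is a finite linear
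combination of $\mathbf 1$ and of indicators $I_{[0,u]}$. For such $g$, define
$Z(g)$ linearly by $Z(\mathbf 1)=0$ and $Z(I_{[0,u]})=\cW(u)$.

\begin{lemma}\label{l:conv}
Let $S_N$ be controlled, with $S_N(g)\wto Z(g)$ for every step function $g$. Then
$t\mapsto S_N(y\wedge t)$ converges weakly in $C[0,\infty]$ to $\cH$. If two such
sequences converge jointly on step functions to independent copies of $Z$, the
two processes converge jointly to independent copies of $\cH$.
\end{lemma}

\begin{proof}
By (c1), $\Pr(|Z(g)|>A\|g\|_V)\le\varepsilon+K/A^2$. As $Z(g)$ is centred normal,
$\|Z(g)\|_2\le K'\|g\|_V$ for a constant $K'$. Every bounded Borel function is a
$\|\cdot\|_V$-limit of step functions. So $Z$ extends continuously to bounded
functions, and (c1) gives $S_N(g)\wto Z(g)$ for all of them. The identity
$y\wedge t=\int_0^t(1-I_{[0,u]}(y))\,du$ yields $Z(y\wedge t)=-\int_0^t\cW(u)\,du$.
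By the Cram\'er--Wold device, this identifies the finite-dimensional limits on
$[0,\infty)$.

The processes vanish at $0$, and for $s,t\le u$
\[
|S_N(y\wedge t)-S_N(y\wedge s)|^2\le|t-s|\int_0^uS_N(I_{(y>v)})^2\,dv .
\]
The integral is $O_p(1)$ by (c1). For $t\ge u$ we have
$|S_N(y\wedge t)-S_N(y)|\le\Delta_u(S_N)$. Together with (c2), this gives
tightness in $C[0,\infty]$. The argument for pairs is the same.
\end{proof}

From now on $Z_N$ denotes the signed measure $\sqrt n(\FH-F)$, whose d.f.\ is
$\cW_N$.

\begin{proof}[\bf Proof of Proposition~\ref{p:main}]
By A3, the measure $S=K^{-1/2}I_{(K_N\le K)}\sqrt n(\FT-F_N)$ satisfies the
hypothesis of Lemma~\ref{l:tail}(i), for every constant $K$. Under B1,
Lemma~\ref{l:tan} shows that $\|\Lambda_m(S)\|_2\to0$ as $m\to\infty$, uniformly
in $N$. Under B2 the same holds: ordering the units by decreasing income and
taking $c_i=Y_iI_{(Y_i>2^m)}$ gives
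$\|\Lambda_m(S)\|_2^2\le\nu(y^2I_{(y>2^m)})$. So $\sqrt n(\FT-F_N)$ is
controlled. The sequence $\sqrt n(F_N-F)$ satisfies (c1) because $n\le N$, and
(c2) by A2 and Lemma~\ref{l:tail}(ii). Hence $S_N=\sqrt n(\FT-F)$ is controlled.
In particular $S_N(\mathbf 1)=O_p(1)$ and $\FT(\mathbf 1)\pto1$, so that
\[
Z_N=\{S_N-S_N(\mathbf 1)F\}/\FT(\mathbf 1)
\]
is controlled too. Statement (i) follows from A4 and Lemma~\ref{l:conv}.

The measure $\FH$ is almost surely concentrated on the support of $F$. Statement
(ii) thus follows from Proposition~\ref{p:det}(ii), with $F_{0,N}=F$, and the
extended continuous mapping theorem \citep[Theorem~18.11]{vdv}.

The paths of $\cL_N$ are continuous. By (ii), convergence in $C[0,1]$ is
therefore equivalent to almost sure continuity of $\cL$. This process can jump
only at the countably many $p\in(0,1)$ with $a=Q(p)<b=Q(p+)$. At such a point
$y\wedge b-y\wedge a=(b-a)I_{(y>a)}$ for $F$-almost all $y$, so the jump equals
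$-\mu^{-1}(b-a)\cW(a)$. This proves (iii).
\end{proof}

The negative results rest on two more lemmas.

\begin{lemma}\label{l:div}
Assume \textup{A1}, and \eqref{e:var} with $K_N=O_p(1)$ and $\E[V]<\infty$. If
$\|\cH_N\|\pto\infty$, then $\|\cL_N\|\pto\infty$.
\end{lemma}

\begin{proof}
As above, $Z_N$ satisfies (c1) and $\FT(\mathbf 1)\pto1$. Since
$\E\int y\,d\FT=\mu$, we have $\hat\mu=\widehat G_H(1)=O_p(1)$. Choose $p_0<1$
with $L(p_0)>0$, and $u$ with $F(u)>p_0$. With probability tending to one
$\FH(u)>p_0$, and then \eqref{e:sand} gives
$|\cG_N(p_0)|\le\int_0^u|\cW_N|=O_p(1)$. Evaluate the identity
$\cG_N=\hat\mu\cL_N+L\,\cG_N(1)$ at $p_0$ to bound $\cG_N(1)$, and then take
norms. By Proposition~\ref{p:det}(i),
$\|\cH_N\|=\|\cG_N\|\le O_p(1)(1+\|\cL_N\|)$.
\end{proof}

\begin{lemma}\label{l:design}
Let $n\to\infty$ and $n/N\to f<1$. Suppose that for each $j\ge1$ we are given
finitely many disjoint Borel sets $A_k$, $k\in\mathcal I$, with $q_k=F(A_k)>0$ and
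$\sum_{k\in\mathcal I}q_k\le1/(2j)$, a Bessel system
$(\varphi_k)_{k\in\mathcal I}$, and a finite class $\mathcal C_j$ of bounded
functions. Let $A_0$ be the complement of $\bigcup_{k\in\mathcal I}A_k$, let
$F^k$ be the law of $Y$ given $Y\in A_k$, and put
\[
\Xi_j(g)=\sum_{k\in\mathcal I}\sqrt{q_k}\,\varphi_k\{F^k(g)-F^0(g)\}.
\]
If $\max_{g\in\mathcal C_j}|\Xi_j(g)|\pto\infty$ as $j\to\infty$, there are an
srs-like sequence of designs and indices $j(N)$ such that
$\max_{g\in\mathcal C_{j(N)}}|Z_N(g)|\pto\infty$.
\end{lemma}

\begin{proof}
In Steps 1--3 the index $j$ is fixed. We write $q_0=F(A_0)\ge1/2$.

\emph{Step 1: random allocations.} Stratify the population by the sets $A_k$,
$k\in\mathcal I\cup\{0\}$, and let $N_k$ be the stratum sizes. Consider designs
that draw a random allocation $(n_k)$, with $0\le n_k\le N_k$ and $\sum n_k=n$,
and then an srs of size $n_k$ in each stratum, independently. Code the allocation
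by
\[
x=\big((n_k-nN_k/N)/\sqrt{nq_k}\big)_{k\in\mathcal I},
\]
and let $\mathcal X_N$ be the set of possible codes. The first and second order
inclusion probabilities are $E_P[n_k]/N_k$, $E_P[n_k(n_k-1)]/(N_k(N_k-1))$ and
$E_P[n_kn_l]/(N_kN_l)$. They depend only on the mean of $\psi(x)=(x,xx^\top)$.
Simple random sampling is itself a design of this kind, with hypergeometric
allocation; let $v_N$ be its mean of $\psi$.

Along any sequence of populations with $N_k/N\to q_k$ for all $k$, we have
\[
v_N\to(0,\Sigma),\qquad\Sigma_{kl}=(1-f)\big(I_{(k=l)}-\sqrt{q_kq_l}\big).
\]
Moreover, since $n\to\infty$ and $f<1$, every point of $\mathbb R^{\mathcal I}$
is a limit of points of $\mathcal X_N$. The smallest eigenvalue of $\Sigma$ is
$(1-f)q_0$, which is at least $c^2$ for $c=\sqrt{(1-f)/2}$. Let $U$ be uniform on
$[-1,1]$ and independent of $\varphi$. There is then a centred Gaussian vector
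$\eta$, independent of $(U,\varphi)$, such that $\xi=cU\varphi+\eta$ has mean $0$
and covariance $\Sigma$.

\emph{Step 2: exact matching of moments.} In the space of pairs formed by a
vector and a symmetric matrix, $(0,\Sigma)$ is interior to the convex hull of
$\psi(\mathbb R^{\mathcal I})$. Otherwise, separation would give a non-zero,
non-negative polynomial with zero mean under $N(0,\Sigma)$. Enclosing
$(0,\Sigma)$ in a small simplex, we see that it is interior to the convex hull of
finitely many points $\psi(x)$. Approximating these, we find that the convex hull
of $\psi(\mathcal X_N)$ eventually contains a fixed ball around $(0,\Sigma)$.

Let $\rho_N$ be the law of a point of $\mathcal X_N$ nearest to $\xi$, and $u_N$
its mean of $\psi$. That point tends to $\xi$ and has norm at most $2|\xi|+O(1)$.
So $u_N\to(0,\Sigma)$ by dominated convergence. With
$\varepsilon_N=|v_N-u_N|^{1/2}+1/N$, the point $u_N+(v_N-u_N)/\varepsilon_N$ also
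tends to $(0,\Sigma)$. For large $N$ it is therefore the mean of $\psi$ under
some law $\rho_N'$ on $\mathcal X_N$. The mixture
$(1-\varepsilon_N)\rho_N+\varepsilon_N\rho_N'$ gives $\psi$ the mean $v_N$
exactly, and converges weakly to the law of $\xi$. Let $P^{(j)}$ draw the
allocation from this mixture whenever $\varepsilon_N\le1$ and $\rho_N'$ exists,
and be srs otherwise. For every population, $P^{(j)}$ has the first and second
order inclusion probabilities of srs. In particular
\begin{equation}\label{e:iso}
\E[Z_N(g)^2]=\Var\,g(Y).
\end{equation}

\emph{Step 3: the limit under $P^{(j)}$.} If $k(i)$ is the stratum of unit $i$,
\begin{align*}
Z_N(g)={}&\sum_{k\in\mathcal I}\sqrt{q_k}\,x_k\{F^k(g)-F^0(g)\}
+\sqrt n\sum_{k\in\mathcal I\cup\{0\}}\Big(\frac{N_k}N-q_k\Big)F^k(g)\\
&+\frac1{\sqrt n}\sum_iD_i\{g(Y_i)-F^{k(i)}(g)\}.
\end{align*}
Given the stratum labels and the sample, the $Y_i$ are independent with laws
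$F^{k(i)}$, and $n_k/n\pto q_k$. So the third term is conditionally
asymptotically normal, with the within-strata variance of $g(Y)$. Given the
labels, $x$ converges in law to $\xi$. The second term depends on the labels
only, and is asymptotically normal. The three limits are thus independent. The
variances of the first two are $1-f$ and $f$ times the between-strata variance.
Hence, jointly for finitely many bounded $g$,
\[
Z_N(g)\wto Z^{(j)}(g)=cU\,\Xi_j(g)+\Theta_j(g),\qquad
\Var\,Z^{(j)}(g)=\Var\,g(Y),
\]
where $\Theta_j$ is centred Gaussian and independent of $(U,\varphi)$.

\emph{Step 4: letting $j$ increase.} Since $\E[\Xi_j(g)^2]\le2\|g\|^2/j$, we have
$Z^{(j)}(g)\wto N(0,\Var\,g(Y))$ for each bounded $g$. Let
$m_j=\max_{\mathcal C_j}|\Xi_j(g)|$, and choose constants $z_j\to\infty$ with
$z_j/m_j\pto0$. Conditioning on $(\varphi,\Theta_j)$ and using the uniform law of
$U$, we obtain
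\[
\Pr\big(\max_{\mathcal C_j}|Z^{(j)}(g)|\le z_j\big)\le
e_j:=\E\big[\min\{1,z_j/(cm_j)\}\big]\to0 .
\]
Let $g_1,g_2,\dots$ be bounded functions dense in $L^2(F)$. Choose strictly
increasing integers $N^{(j)}$ such that, under $P^{(j)}$ and for $N\ge N^{(j)}$,
$\Pr(\max_{\mathcal C_j}|Z_N(g)|\le z_j)\le e_j+1/j$, and the laws of $Z_N(g_i)$
and $Z^{(j)}(g_i)$ are within L\'evy distance $1/j$ for $i\le j$. Use the design
$P^{(j)}$ when $N^{(j)}\le N<N^{(j+1)}$. The required divergence follows. Also
$Z_N(g_i)\wto N(0,\Var\,g_i(Y))$ for every $i$. By \eqref{e:iso} this extends to
all bounded $g$, which gives A4 with the kernel of srs.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:sharp}]
(i) By Lemma~\ref{l:tan}, B1 implies $\sum a_k^2<\infty$, that is,
$\E[Y^2]<\infty$. Then A2 and A3 hold, and Proposition~\ref{p:main} applies.

Suppose that B1 fails. By Lemma~\ref{l:div} it is enough to obtain
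$\|\cH_N\|\pto\infty$. If $\E[Y^2]=\infty$, srs will do, because
$\cH_N(t)\wto N(0,\Var(Y\wedge t))$ and these variances are unbounded in $t$.

Let then $\E[Y^2]<\infty$. Put $A_k=J_k$, $q_k=F(J_k)$ and
$b_k=\sqrt{q_k}\,\E[Y\mid Y\in J_k]$, with $b_k=0$ if $q_k=0$. We have
$b_k\ge a_k/2$. For each $j$, Lemma~\ref{l:tan} provides a finite set
$\mathcal I$ of indices with $q_k>0$ and $\sum_{\mathcal I}q_k\le1/(2j)$, and a
Bessel system with $\max_{l\in\mathcal I}|\sum_{k\le l}b_k\varphi_k|\ge j$. Here
and below, sums are over $k\in\mathcal I$. Let
$\mathcal C_j=\{y\wedge2^l:l\in\mathcal I\}$. Then
\[
\Xi_j(y\wedge2^l)=\sum_{k\le l}b_k\varphi_k+2^l\sum_{k>l}\sqrt{q_k}\varphi_k
-\E[Y\wedge2^l\mid Y\in A_0]\sum_k\sqrt{q_k}\varphi_k .
\]
The maximum over $l$ of the modulus of the second term has second moment at most
$\sum_l4^l\Pr(Y>2^l)\le\frac43\E[Y^2]$. For the third term the corresponding
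bound is $4\mu^2$. So $\max_{\mathcal C_j}|\Xi_j(g)|\ge j-O_p(1)$, and
Lemma~\ref{l:design} applies.

(ii) Take consecutive intervals $A_k=(t_{k-1},t_k]$ with
$F(A_k)=q_k=1/(k\log^2k)$, for all $k$ beyond some index. The sequence
$\sqrt{q_k}$ decreases and $\sum q_k\log^2k=\infty$, so it fails B1 by the
theorem of \citet{tan57} quoted after \eqref{e:loglog}. Choose $\mathcal I$ and
$\varphi$ by Lemma~\ref{l:tan} as before, and let
$\mathcal C_j=\{I_{[0,t_l]}:l\in\mathcal I\}$. Now $\Xi_j(I_{[0,t_l]})$ differs
from $\sum_{k\le l}\sqrt{q_k}\varphi_k$ by at most
$|\sum_k\sqrt{q_k}\varphi_k|=O_p(1)$, and Lemma~\ref{l:design} applies again.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:pps}]
The total variation distance between $P$ and $P_R$ is at most
$d_H(P,P_R)^{1/2}$. By C2 we may therefore take $P=P_R$.

\emph{Step 1: the maximal inequality.} Rejective indicators are negatively
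associated \citep{bj}. For centred, negatively associated variables, the second
moment of the maximal absolute partial sum is at most an absolute constant times
the sum of the variances \citep[Theorem~2]{shao}. Apply this to the positive and
negative parts of the $c_i$. Let $\bar X_N$ be the population mean of $X$. Since
$c_N\ge n/(N\bar X_N)$, we have $(1-\pi_i)/\pi_i\le(N/n)\bar X_N/X_i$, also when
$\pi_i=1$. Hence \eqref{e:var} and B2 hold with $V=1/X$, and with $K_N$ a constant
multiple of $\bar X_N$.

\emph{Step 2: asymptotic normality.} We use the central limit theorem of
\citet[Theorem~7.1]{hajek}; see also \citet{berger}. For real $b_i$, let
\[
d=\sum_i\pi_i(1-\pi_i),\quad\theta=\frac1d\sum_i\pi_i(1-\pi_i)b_i,\quad
s^2=\sum_i\pi_i(1-\pi_i)(b_i-\theta)^2 .
\]
If $d\to\infty$ and, for every $\varepsilon>0$, the terms with
$|b_i-\theta|>\varepsilon s$ contribute $o(s^2)$ to the last sum, then
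$s^{-1}\sum_ib_i(D_i-\pi_i)\wto N(0,1)$ under rejective sampling.

For later use, let the population $(y_i,x_i)_{i\le N}$ be drawn independently
from a possibly random law $B$, depending on $N$, such that
\begin{equation}\label{e:lln}
B(h)\pto\E[h(Y,X)]\qquad\text{whenever }\E|h(Y,X)|<\infty .
\end{equation}
By truncation, population means of such $h$ have the same limits. By Step 1,
$\FT(\mathbf 1)\pto1$. Write $r_i=N\pi_i/n=\min(N/n,\lambda_Nx_i)$. The $r_i$
have mean $1$, and $\lambda'\mapsto\E[\min(1/f,\lambda'X)]$ is strictly
increasing near $\lambda$. Hence $\lambda_N\pto\lambda$. Consequently
$r_i/r(x_i)\pto1$ uniformly over $\{i:x_i\le A\}$, for each $A$. Furthermore
$r_i\le\lambda_Nx_i$ and $1/r_i\le1+1/(\lambda_Nx_i)$, so the units with $x_i>A$
contribute little to the averages below when $A$ is large.

For bounded $g$, put $g_i=g(y_i)-B(g)$ and $b_i=g_i/(\sqrt n\,r_i)$. Then
\begin{equation}\label{e:dec}
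\FT(\mathbf 1)\,\sqrt n\{\FH(g)-B(g)\}
=\sum_ib_i(D_i-\pi_i)+\frac{\sqrt n}N\sum_ig_i ,
\end{equation}
and the preceding remarks give
\begin{gather*}
\frac dn=\frac1N\sum_ir_i(1-\pi_i)\pto\kappa,\qquad
\sqrt n\,\theta=\frac n{dN}\sum_i(1-\pi_i)g_i\pto-\frac f\kappa\E[r\tilde g],\\
s^2=\frac1N\sum_i\Big(\frac1{r_i}-\frac nN\Big)g_i^2-d\theta^2
\pto\sigma^2(g)-f\,\Var\,g(Y).
\end{gather*}
Fix $\varepsilon,\delta>0$. With probability tending to one,
$|b_i-\theta|>\varepsilon$ implies $x_i\le\delta$ for all $i$. Those units
contribute to $s^2$ at most
$O_p(1)N^{-1}\sum_i(x_i+x_i^{-1})I_{(x_i\le\delta)}$, where the $O_p(1)$ factor
does not depend on $\delta$. Letting $\delta\downarrow0$ verifies H\'ajek's
condition, in probability, when the limit of $s^2$ is positive. When the limit is
zero, the first term of \eqref{e:dec} is negligible: it equals
$\sum_i(b_i-\theta)(D_i-\pi_i)$, whose design variance is at most $2s^2$.

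Thus, given the population, the first term of \eqref{e:dec} converges in law, in
probability, to $N(0,\sigma^2(g)-f\Var\,g(Y))$. Given $B$, the second converges
in the same sense to $N(0,f\Var\,g(Y))$. Conditioning successively in the
characteristic function, we obtain
\begin{equation}\label{e:clt}
\sqrt n\{\FH(g)-B(g)\}\wto N(0,\sigma^2(g))\qquad\text{given $B$, in probability.}
\end{equation}
Taking for $B$ the law of $(Y,X)$ proves A4.

\emph{Step 3: conclusion.} As $s^2\ge0$, we have $\sigma^2(g)\ge f\Var\,g(Y)$,
while $\sigma^2(g)=\E[\tilde g^2/r]$ if $f=0$. Therefore
\begin{equation}\label{e:pos}
\sigma^2(g)>0\quad\text{unless $g(Y)$ is almost surely constant.}
\end{equation}
At a jump point $p$ of $Q$ we have $F(Q(p))=p\in(0,1)$, so that
$C(Q(p),Q(p))>0$. Statement (i) now follows from Proposition~\ref{p:main}, under
B2.

For (ii), take $g=y\wedge t$. Since $fr\le1$, we have $|f\,\E[r\tilde g]|\le2\mu$.
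Also $1/r=\max\{f,1/(\lambda X)\}$ is integrable. Under either hypothesis of
(ii), Fatou's lemma gives $\sigma^2(y\wedge t)\to\infty$ as $t\to\infty$. By
\eqref{e:clt}, $\|\cH_N\|\pto\infty$, and Lemma~\ref{l:div} applies.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:boot}]
We first show that $Z_N^*=\sqrt n(\FH^*-\FH)$ is controlled under the joint law
of data and resampling.

In case (b), let $S_N^*=\sqrt n(\FT^*-\FT)$. Since $E_P[D_i/\pi_i]=1$, P1 gives
$\E[S_N^*(g)^2I_{(K_N^*\le K)}]\le K\nu(g^2)$. So $S_N^*$ is controlled, by
Lemmas~\ref{l:tan} and \ref{l:tail}(i).

In case (a), we may take both designs rejective, and $V=1/X$. Let $B$ be the
H\'ajek estimator of the joint law of $(Y,X)$, from which the pseudo-population
is drawn. It satisfies \eqref{e:lln}: for bounded $h$ by \eqref{e:var}, and in
general by truncation and unbiasedness. The event
$\Omega_N=\{\FT(\mathbf 1)\ge1/2\}$ has probability tending to one, and for
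$h\ge0$
\begin{equation}\label{e:two}
\E\Big[I_{\Omega_N}\frac1N\sum_kh(y_k^*,x_k^*)\Big]=\E[I_{\Omega_N}B(h)]
\le2\,\E[h(Y,X)].
\end{equation}
With $F_N^*$ the d.f.\ of the pseudo-population, let
\[
S_N^*=\sqrt n(\FT^*-F_N^*)+\sqrt n(F_N^*-\FH).
\]
Step 1 of the preceding proof applies to the pseudo-population, and the mean
$\bar x^*$ of the $x_k^*$ is $O_p(1)$. Restrict to
$\Omega_N\cap\{\bar x^*\le K\}$ and use \eqref{e:two} with $h=g(y)^2/x$. The
argument given under B2 in the proof of Proposition~\ref{p:main} then shows that
the first term is controlled. The second is controlled by its conditional
variance bound, Lemma~\ref{l:tail}(ii) applied conditionally, A2 and
\eqref{e:two}.

In both cases $\FT^*(\mathbf 1)\pto1$, and
$Z_N^*=\{S_N^*-S_N^*(\mathbf 1)\FH\}/\FT^*(\mathbf 1)$. As
$\FH=F+n^{-1/2}Z_N$ is controlled, so is $Z_N^*$. For step functions $g$,
$Z_N^*(g)$ converges conditionally to $Z(g)$, by \eqref{e:clt} in case (a) and by
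P2 in case (b).

We finish with a device of \citet{hoeff}. Take two conditionally independent
replicates. On step functions they converge jointly, and unconditionally, to
independent copies of $Z$. By Lemma~\ref{l:conv}, the two versions of
$\sqrt n(\widehat H_H^*-\widehat H_H)$ converge to independent copies of $\cH$.
Also $\|\widehat H_H-H\|\pto0$. Apply Proposition~\ref{p:det}(ii), with
$F_{0,N}=\FH$ and $F_{1,N}=\FH^*$, and the extended continuous mapping theorem.
The two versions of $\cL_N^*$ then converge to independent copies of $\cL$. For
bounded continuous $\Psi$, the first two moments of $E^*[\Psi(\cL_N^*)]$ thus
tend to $\E[\Psi(\cL)]$ and $(\E[\Psi(\cL)])^2$, which is the assertion.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:band}]
The variable $\|\cL\|$ is a continuous seminorm of the centred Gaussian element
$\cH$ of the separable Banach space $C[0,\infty]$. Its d.f.\ $\Phi$ is positive
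on $(0,\infty)$, because $0$ lies in the support of a centred Gaussian law. It is
log-concave, because Gaussian laws are log-concave \citep{borell}. So $\Phi$ is
continuous on $(0,\infty)$. Moreover $\Phi(0)=0$, since some $\cL(p)$ is a
non-degenerate normal variable.

By Proposition~\ref{p:boot} and P\'olya's theorem, the conditional d.f.\ of
$\|\cL_N^*\|$ converges uniformly to $\Phi$ in probability. By the
Dvoretzky--Kiefer--Wolfowitz inequality, so does its Monte Carlo version. Hence
$\Phi(d^*_{1-\alpha})\pto1-\alpha$. By Proposition~\ref{p:main}(ii),
$\Phi(\|\cL_N\|)$ is asymptotically uniform on $[0,1]$. The coverage probability
lies between $\Pr(\Phi(\|\cL_N\|)<\Phi(d^*_{1-\alpha}))$ and
$\Pr(\Phi(\|\cL_N\|)\le\Phi(d^*_{1-\alpha}))$, and both tend to $1-\alpha$.

Finally, consider case (a) with $Y$ non-constant. Let $y_0$ be the smallest point
of the support of $F$, and choose $p<1$ with $t=Q(p+)>y_0$. The continuous
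function $g(y)=y\wedge t-L(p)y$ takes the distinct values $(1-L(p))y_0$ and
$(1-L(p))t$ at two points of the support, so $g(Y)$ is not constant. Let
$g_u(y)=y\wedge t-L(p)(y\wedge u)$. The normal variables
$\cH(t)-L(p)\cH(u)$ have variances $\sigma^2(g_u)$, and tend to $\mu\cL(p)$ as
$u\to\infty$. By the bounds preceding \eqref{e:pos} and Fatou's lemma,
$\mu^2\Var\,\cL(p)$ is at least $f\Var\,g(Y)$ if $f>0$, and at least
$\E[\tilde g^2/r]$ if $f=0$. In both cases it is positive.
\end{proof}

\end{document}
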